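# Sharp Exponents in the Complexity of a Predictor-Corrector Smoothing Method for Monotone LCP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hotta and Yoshise bounded the number of Newton steps of their CHKS smoothing method by $O(\epsilon^{-4})$ for monotone linear complementarity problems with a feasible interior point. We determine the true worst-case dependence on the accuracy $\epsilon$, assuming only that the problem is monotone and solvable. When the dimension, the size of a solution and the initial smoothing parameter are bounded, the method takes $\Theta(\epsilon^{-3})$ steps in the worst case. An Armijo step size gives $O(\epsilon^{-1})$, and no step size rule that keeps the residual norm from increasing has a better worst case over problems and starting points. Both lower bounds use three-variable problems that depend on $\epsilon$. For a fixed problem and starting point, the original method takes only $O(\log(1/\epsilon))$ steps.

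## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, we consider the linear complementarity problem

$$\text{LCP:}\quad\text{find }(x,y)\in\mathbb R^{2n}\text{ with }\ y=Mx+q,\quad (x,y)\ge0,\quad x^Ty=0 .$$

The following holds throughout.

**Assumption 1.1** *The matrix $M$ is positive semidefinite (not necessarily symmetric), and the solution set $S$ of the LCP is nonempty.*

Smoothing methods apply Newton's method to equations built from a function such as the Chen-Harker-Kanzow-Smale (CHKS) function

$$\phi(\mu,a,b):=a+b-\sqrt{(a-b)^2+4\mu^2}.$$

The method of Hotta and Yoshise [10] follows the shifted trajectory $\phi(\mu,x_i,y_i)=-\mu h_i$, where $h_i\ge1$, from $\mu=\mu^0$ until $\mu<\epsilon$. Its Newton steps are damped by an explicit formula. When all $h_i=1$ and a feasible interior point exists, it takes $O(n\bar\gamma^4/\epsilon^4)$ Newton steps, where $\bar\gamma$ is a size parameter computed from that point. This improved the exponent 6 obtained in [8] for an earlier method.

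We ask whether the exponent 4 belongs to the method or to its analysis, and how much can be gained from the line search that [10] suggests for practical use. Put

$$R:=\min\{\|x\|_1+\|y\|_1:(x,y)\in S\},\qquad \Gamma:=R+n\mu^0 .$$

We will see that $\Gamma\le\bar\gamma$ whenever $\bar\gamma$ is defined. With the neighborhood radii and $\max_i h_i$ regarded as constants, the answers are as follows.

- The explicit step size needs $O(\sqrt n\,\Gamma^3/\epsilon^3)$ Newton steps, and an Armijo step size needs $O(\sqrt n\,\Gamma/\epsilon)$ (Theorem 4.3).
- The exponent 3 is attained with $n=3$, $\mu^0=1$ and $\bar\gamma=O(1)$, from every admissible starting point. The exponent 1 cannot be lowered by any step size rule that never increases the residual norm, including exact line search. For this second bound, the run starts on the trajectory at $\mu^0=4\epsilon$ (Theorem 5.2).
- For a fixed LCP and starting point, the explicit step size needs only $O(\log(1/\epsilon))$ Newton steps, with a constant that depends on both (Theorem 6.4).

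For related methods, Burke and Xu proved global linear convergence under regularity conditions that keep the inverse Newton matrices bounded [1, 2]. They also gave complexity bounds involving condition numbers of P-matrices and positive definite matrices [3]. We use no condition of this kind. Huang [11] proved global convergence of a smoothing algorithm for solvable monotone problems.

Recently, Dai, Diao, Liu and Zhang [5] obtained a polynomial smoothing Newton method for strictly feasible symmetric cone programs. Theirs is a different algorithm, which measures proximity through self-concordance, and our upper bounds do not compete with it. Our lower bounds show that the method of [10] cannot be made polynomial by any line search that keeps the Euclidean residual from increasing. Such line searches are known to take short steps near ill-conditioned Jacobians [6], but we know of no earlier matching upper and lower bounds for this method.

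Section 2 states the algorithm, and Section 3 contains estimates for a single step. The upper bounds, the lower bounds and the case of a fixed problem occupy Sections 4, 5 and 6. Section 7 lists what remains open.

We write $e$ for the vector of ones, $\|\cdot\|$ for the Euclidean norm, and $z=(x,y)$, $u=x+y$, $v=x-y$. The same convention applies to decorated symbols, so that $\Delta u=\Delta x+\Delta y$ and $u^*=x^*+y^*$. A superscript $+$ marks the value of a quantity after a step. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 The algorithm and its step sizes

Let $\Phi(\mu,x,y)$ be the vector with components $\phi(\mu,x_i,y_i)$. Fix $h\ge e$ and numbers $0<\beta<\alpha$ with $\rho:=\alpha+\beta<1$. For $\omega\in\{\alpha,\rho\}$, define

$$\mathcal N(\omega):=\{(\mu,x,y):\ \mu>0,\ y=Mx+q,\ \|\Phi(\mu,x,y)+\mu h\|\le\omega\mu\}.$$

The additional condition $\Phi\le0$ of [10] holds automatically on these sets. We allow any fixed reduction ratio $\xi$ with

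$$0<\xi\le\frac{\beta}{\|h\|+\rho}. \tag{1}$$

In particular, $\xi<1/4$.

**Algorithm.**

**Step 0.** Take an *admissible* starting point, that is, $(\mu^0,x^0,y^0)\in\mathcal N(\alpha)$. Put $k:=0$.

**Step 1.** Stop if $\mu^k<\epsilon$.

**Step 2 (predictor).** Put $\mu:=\mu^{k+1}:=(1-\xi)\mu^k$ and $z:=z^k$.

**Step 3 (corrector).** While $(\mu,z)\notin\mathcal N(\alpha)$, take a *Newton step*: solve

$$\Delta y=M\Delta x,\qquad \nabla_z\Phi(\mu,z)\,\Delta z=-(\Phi(\mu,z)+\mu h), \tag{2}$$

choose $\theta>0$, and replace $z$ by $z+\theta\Delta z$.

**Step 4.** Put $z^{k+1}:=z$ and $k:=k+1$, and return to Step 1.

The system (2) is uniquely solvable because $M$ is positive semidefinite and the two blocks of the Jacobian $\nabla_z\Phi$ are positive diagonal matrices. We use the scaled residual

$$r:=-\tfrac12(\Phi+\mu h)$$

and distinguish three kinds of step size rule.

- The *explicit rule* of [10] is $\theta=\min\{1,\ \mu\|r\|/\|\Delta z\|^2\}$.
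- The *Armijo rule* takes the largest $\theta\in\{1,\frac12,\frac14,\dots\}$ with
$$\|r^+\|\le(1-\theta/2)\|r\|. \tag{3}$$
- A *descent rule* is any way of choosing $\theta>0$ with $\|r^+\|\le\|r\|$. Exact line search is one, and so are the two rules above (Proposition 3.3).

**Remark.**

1. The ratio used in [10] satisfies (1). It is at most the root $\eta\in(0,1)$ of $\alpha^2+2\sqrt n\|h\|\eta+\zeta\eta^2=\rho^2(1-\eta)^2$, where $\zeta=(\|h\|+2\sqrt n)^2+2\sqrt n$. The left side is at least $(\alpha+\eta\|h\|)^2$, so $\alpha+\eta\|h\|\le\rho(1-\eta)$.
2. No interior point is needed to start. If $h=2e$, then $\Phi+\mu h\to x+y$ as $\mu\to\infty$, so any $x^0$ is admissible for large $\mu^0$.
3. Multiplying $q$, $z^0$, $\mu^0$ and $\epsilon$ by a common positive factor multiplies all iterates by that factor and leaves the step sizes of the explicit and Armijo rules unchanged. It also maps descent steps to descent steps.

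## 3 Some basic estimates

In Sections 3 and 4, constants depend only on $\alpha$, $\beta$ and $\|h\|_\infty$. As in [9, 10], we introduce

$$\delta_i:=\sqrt{v_i^2+4\mu^2},\qquad w:=\tfrac12(\delta-u)=r+\tfrac12\mu h,\qquad x':=x+w,\qquad y':=y+w .$$

Then $x'=(\delta+v)/2>0$ and $y'=(\delta-v)/2>0$, and

$$x_i'y_i'=\mu^2,\qquad x_i'+y_i'=\delta_i\ge2\mu,\qquad x^Ty=n\mu^2-w^T\delta+\|w\|^2. \tag{4}$$

Part (ii) of the next proposition adapts a standard argument for infeasible interior point methods (see [14, Chapter 6]).

**Proposition 3.1** *Let $(\mu,z)\in\mathcal N(\rho)$.*

(i) *$(1-\rho)\mu/2\le w_i\le h_i\mu$ and $|\min\{x_i,y_i\}|\le h_i\mu$ for every $i$.*

(ii) *$\|\delta\|_1+\|z\|_1\le C(R+n\mu)$.*

(iii) *A predictor step changes $r$ by at most $\xi\mu\|h\|/2$ in norm, and it maps $\mathcal N(\alpha)$ into $\mathcal N(\rho)$.*

*Proof:* (i) The first claim follows from $|r_i|\le\rho\mu/2$ and $h_i\ge1$. For the second, note that $\min\{x_i,y_i\}=\min\{x_i',y_i'\}-w_i$ and $0<\min\{x_i',y_i'\}\le\mu$.

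(ii) Let $z^*\in S$ attain $R$. Monotonicity, (4) and $x,y\ge-w$ give

$$0\le(x-x^*)^T(y-y^*)\le n\mu^2-w^T\delta+\|w\|^2+w^Tu^* .$$

Now use (i) and $\|z\|_1\le\|\delta\|_1+2\|w\|_1$.

(iii) For fixed $z$,

$$\frac{\partial r_i}{\partial\mu}=\frac{2\mu}{\delta_i}-\frac{h_i}2\in\Big[-\frac{h_i}2,\frac{h_i}2\Big]. \tag{5}$$

This proves the first claim. The second follows because (1) is equivalent to $\alpha+\xi\|h\|\le\rho(1-\xi)$. ∎

Under a descent rule, all iterates therefore lie in $\mathcal N(\rho)$, and every Newton step starts from a point with

$$\alpha\mu/2<\|r\|\le\rho\mu/2. \tag{6}$$

We describe the Newton direction by the vector $t$ with $t_i:=\Delta v_i/\delta_i$.

**Proposition 3.2** (i) *The solution of (2) satisfies*

$$\Delta x_i=r_i+x_i't_i,\qquad \Delta y_i=r_i-y_i't_i, \tag{7}$$

$$r^T\Delta u=\|r\|^2+\mu^2\|t\|^2+\Delta x^T\Delta y. \tag{8}$$

(ii) *After a step of size $\theta>0$ we have $r^+=(1-\theta)r+E$, where*

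$$E_i\ge\frac{\mu^2\theta^2t_i^2}{\delta_i^+}\ge0,\qquad\text{and}\qquad E_i\le\frac{2\mu^2\theta^2t_i^2}{\delta_i}\quad\text{if }\theta|t_i|\le\tfrac12. \tag{9}$$

*Proof:* (i) The second equation in (2) reads $y_i'\Delta x_i+x_i'\Delta y_i=\delta_ir_i$. Together with $\Delta x_i-\Delta y_i=\delta_it_i$, it gives (7). Hence

$$\Delta u_i=2r_i+v_it_i,\qquad \Delta x_i\Delta y_i=r_i^2+r_iv_it_i-\mu^2t_i^2,$$

and (8) follows.

(ii) Put $\ell_i:=\delta_i+\theta v_it_i$. The formula for $\Delta u_i$ gives $r^+=(1-\theta)r+E$ with $2E_i=\delta_i^+-\ell_i$. Since $v_i^+=v_i+\theta\delta_it_i$, we have $(\delta_i^+)^2=\ell_i^2+4\mu^2\theta^2t_i^2$. Thus $|\ell_i|\le\delta_i^+$ and

$$E_i(\delta_i^++\ell_i)=2\mu^2\theta^2t_i^2 .$$

The factor $\delta_i^++\ell_i$ is at most $2\delta_i^+$, and it is at least $\delta_i$ when $\theta|t_i|\le1/2$. ∎

**Proposition 3.3** *Suppose that (6) holds and $\mu\le\mu^0$.*

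(i) *The explicit rule satisfies (3), $\theta\|t\|^2\le1/4$ and $1\le C\theta\big(1+(\Gamma/\mu)^2\|t\|^2\big)$.*

(ii) *The Armijo rule is well defined and satisfies $1\le C\theta(1+\|t\|^2)$.*

*Proof:* Suppose first that

$$\theta\le1,\qquad \theta\|t\|^2\le\|r\|/(2\mu). \tag{10}$$

Then $\theta\|t\|^2\le1/4$, so $\theta|t_i|\le1/2$. By (9), $\|E\|\le\mu\theta^2\|t\|^2\le\theta\|r\|/2$. Hence (10) implies (3).

(i) The explicit rule satisfies (10), because $\|\Delta z\|^2\ge\|\Delta v\|^2/2\ge2\mu^2\|t\|^2$. If $\theta<1$, then (6) and (7) give

$$\alpha\mu^2/2\le\theta\|\Delta z\|^2\le\theta\big(4\|r\|^2+2\|\delta\|_\infty^2\|t\|^2\big),$$

and Proposition 3.1(ii) gives the last claim.

(ii) If $\theta<1$, then $2\theta$ violates (10), so $2\theta\|t\|^2>\alpha/4$. ∎

## 4 Upper bounds on the number of Newton steps

The analysis in [10] bounds every Newton direction by its largest possible length. We instead bound the sum of $\theta\|t\|^2$ along the run, using the shifted complementarity gap

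$$\Psi:=(x+\tfrac12\mu h)^T(y+\tfrac12\mu h)=(x'-r)^T(y'-r)=n\mu^2-r^T\delta+\|r\|^2. \tag{11}$$

**Lemma 4.1** *A Newton step with $\theta\in(0,1]$ satisfies*

$$\Psi^+\le(1-\theta)\Psi+\theta\mu^2(n-\|t\|^2).$$

*Proof:* By (7), (8) and (11),

$$\begin{aligned}\Psi^+&=\Psi+\theta(r^T\delta-r^T\Delta u)+\theta^2\Delta x^T\Delta y\\&=\Psi+\theta(n\mu^2-\Psi-\mu^2\|t\|^2)-\theta(1-\theta)\Delta x^T\Delta y .\end{aligned}$$

Monotonicity gives $\Delta x^T\Delta y\ge0$. ∎

**Lemma 4.2** *Use the explicit rule or the Armijo rule. For every iteration $j$, the sums over all Newton steps of the iterations $k\ge j$ satisfy*

$$\sum\theta\mu\le C\sqrt n\,\mu^j,\qquad \sum\theta\mu^2\|t\|^2\le C\sqrt n\,\Gamma\mu^j .$$

*Proof:* It suffices to bound the partial sums. By (3) and (6), a Newton step decreases $\|r\|$ by at least $\alpha\theta\mu/4$. Initially $\|r\|\le\mu^j/2$, and the predictor steps increase $\|r\|$ by at most $\|h\|\mu^j/2$ in total. This proves the first bound.

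By (11) and Proposition 3.1(ii), $n\mu^2+|\Psi|\le C\Gamma\mu$. Lemma 4.1 therefore gives

$$\theta\mu^2\|t\|^2\le\Psi-\Psi^++C\Gamma\theta\mu .$$

For fixed $z$ we have $|\partial\Psi/\partial\mu|=\frac12\big|h^Tu+\mu\|h\|^2\big|\le C\Gamma$, so the predictor steps change $\Psi$ by at most $C\Gamma\mu^j$ in total. Summing and using the first bound proves the second. ∎

**Theorem 4.3** *Let Assumption 1.1 hold and let $0<\epsilon\le\mu^0$. From any admissible starting point, the total number of Newton steps is at most*

(i) *$C\sqrt n\,(\Gamma/\epsilon)^3$ under the explicit rule,*

(ii) *$C\sqrt n\,\Gamma/\epsilon$ under the Armijo rule,*

*where $C$ depends only on $\alpha$, $\beta$ and $\|h\|_\infty$.*

*Proof:* Let $m=2^{-l}\mu^0$ for an integer $l\ge0$, and consider the Newton steps with $\mu\in(m/2,m]$. The first of them belongs to an iteration $j$ with $\mu^j\le2m$. By Lemma 4.2, these steps satisfy

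$$\sum\theta\le C\sqrt n,\qquad \sum\theta\|t\|^2\le C\sqrt n\,\Gamma/m .$$

Sum the inequalities of Proposition 3.3 over these steps and use $m\le\Gamma$. Their number is at most $C\sqrt n(\Gamma/m)^3$ under the explicit rule, and at most $C\sqrt n\,\Gamma/m$ under the Armijo rule. Every Newton step has $\mu\ge3\epsilon/4$, so it remains to sum a geometric series over $m\ge3\epsilon/4$. ∎

For a feasible interior point $(\mathring x,\mathring y)$ and $\lambda:=(\rho+\|h\|)\mu^0$, the parameter of [10] is

$$\bar\gamma:=\max\left\{\mu^0,\ \frac{n(\mu^0)^2+(\mathring x+\lambda e/2)^T(\mathring y+\lambda e/2)}{\min_i\{\mathring x_i,\mathring y_i\}}\right\}.$$

**Corollary 4.4** *If a feasible interior point exists, then $\Gamma\le\bar\gamma$. In particular, for $h=e$ the algorithm of [10] takes $O(\sqrt n\,\bar\gamma^3/\epsilon^3)$ Newton steps.*

*Proof:* For $z^*\in S$, monotonicity gives $\mathring x^Ty^*+\mathring y^Tx^*\le\mathring x^T\mathring y$. Hence $R\le\mathring x^T\mathring y/\min_i\{\mathring x_i,\mathring y_i\}$. Expanding the numerator above gives $\bar\gamma\ge R+n\lambda\ge\Gamma$. ∎

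## 5 Lower bounds with three variables

Let $n=3$, $h=e$ and $a:=\lceil4/(1-\rho)\rceil$. In this section $L$ is a sufficiently large integer, and constants depend only on $\alpha$, $\beta$ and $\xi$. Define

$$M:=\begin{pmatrix}0&a&-1/L\\-a&0&0\\1/L&0&1\end{pmatrix},\qquad \hat x:=\begin{pmatrix}L\\1/(aL)\\1/10\end{pmatrix}-\frac e2,\qquad \hat y:=\begin{pmatrix}1/L\\aL\\10\end{pmatrix}-\frac e2,$$

$$q:=\hat y-M\hat x=\Big(\frac{a-1}2-\frac2{5L},\ \ 2aL-\frac{a+1}2,\ \ \frac{89}{10}+\frac1{2L}\Big)^T .$$

The problem is monotone, since $x^TMx=x_3^2$. The point $(1,\hat x,\hat y)$ lies on the trajectory, that is, it has $r=0$. For $\mathring x=Le$, all components of $\mathring y=M\mathring x+q$ lie in $[L,2aL]$. A feasible monotone LCP is solvable [4], so Assumption 1.1 holds, and

$$\bar\gamma=O(L)\quad\text{whenever }\mu^0\le L. \tag{12}$$

The first two variables force $x_1$ to cross the interval $I:=[L/2,3L/2]$ as $\mu$ decreases. The third variable makes long steps inside $I$ increase the residual.

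**Lemma 5.1** *Let $(\mu,z)\in\mathcal N(\rho)$ and $3/16\le\mu\le2a$. Then $-2a<x_1<2L+2$ and $8\le|v_3|\le11$. Moreover:*

(i) *If $\mu\ge a$, then $x_1>3L/2$. If $\mu\le1/4$, then $x_1<L/2$.*

(ii) *If $x_1\in I$, then $|v_1|,|v_2|\ge cL$ and $|\Delta x_1|\ge cL^2|1-\mu|-CL$.*

*Proof:* We have $x,y>-w\ge-2ae$ and $y_2=q_2-ax_1$, which gives the bounds on $x_1$. Those on $v_3$ follow from $v_3=-q_3-x_1/L$. Consequently $\delta_3$, $x_3'$ and $x_3$ are $O(1)$, and the first row of $y=Mx+q$ becomes

$$y_1'-ax_2'=\frac{a-1}2-(aw_2-w_1)+O(1/L). \tag{13}$$

(i) If $\mu\ge a$, Proposition 3.1(i) and the choice of $a$ give $aw_2-w_1\ge\mu\ge a$. Then (13) yields $x_2'\ge1/2$. Thus $y_2'=\mu^2/x_2'=O(1)$ and $x_1=2L-O(1)$.

If $\mu\le1/4$, then $aw_2-w_1\le a/4$. Since $a\ge4$, (13) yields $y_1'\ge1/4$. Thus $x_1<x_1'=\mu^2/y_1'\le1/4$.

(ii) Here $x_1'$ and $y_2'$ are of order $L$, so $y_1'$ and $x_2'$ are $O(1/L)$. This gives the bounds on $v_1$ and $v_2$, and it turns (13) into

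$$ar_2-r_1=\tfrac12(a-1)(1-\mu)+O(1/L). \tag{14}$$

Put $s:=\Delta x_1$. From (7) and the last two rows of $\Delta y=M\Delta x$,

$$t_1=\frac{s-r_1}{x_1'},\qquad t_2=\frac{r_2+as}{y_2'},\qquad t_3=-\frac s{L\delta_3}. \tag{15}$$

Each of these is $O((1+|s|)/L)$. The first row gives

$$ar_2-r_1=-y_1't_1-ax_2't_2+(r_3+x_3't_3)/L=O(1/L+|s|/L^2).$$

Comparing this with (14) proves the claim. ∎

**Theorem 5.2** *Let $n=3$ and $h=e$, and fix $\alpha,\beta,\xi$ as in Section 2. There are constants $c,C>0$ such that the following hold for every sufficiently small $\epsilon>0$.*

(i) *Let $\mu^0=1$. There is a monotone LCP with a feasible interior point and $\bar\gamma\le C$ on which the explicit rule takes at least $c/\epsilon^3$ Newton steps from every admissible starting point.*

(ii) *Let $\mu^0=4\epsilon$. There are a monotone LCP with a feasible interior point and $\bar\gamma\le C$, and a starting point on its trajectory, from which every descent rule takes at least $c/\epsilon$ Newton steps.*

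Admissible points exist in (i), because a monotone LCP with a feasible interior point has a point with $r=0$ for every $\mu>0$ [9].

*Proof:* We use the problem above with $L:=\lfloor1/(4\epsilon)\rfloor$, and rescale at the end.

(i) Choose $\mu^0\in[L/2,L]$ of the form $(1-\xi/2)(1-\xi)^{-j}$ with $j$ an integer. Then $|1-\mu^k|\ge\xi/2$ for every $k$.

Consider the part of the run from an iterate with $\mu\in[a,2a]$ to the first iterate with $\mu<1/4$. Lemma 5.1 applies throughout, and $x_1$ passes from above $I$ to below $I$. Predictor steps do not change $x_1$. A Newton step with $s=\Delta x_1\ne0$ changes it by

$$\theta|s|\le\min\{|s|,\ \mu\|r\|/|s|\}\le\mu\le2a .$$

If the step starts in $I$, then $|s|\ge cL^2$, so $\theta|s|\le C/L^2$. The steps that start in $I$ cover a distance of at least $L-2a$. Hence there are at least $cL^3$ of them.

Now divide $q$ and all iterates by $\mu^0$. The initial parameter becomes 1, and $\bar\gamma\le C$ by (12). The rescaled run with tolerance $\epsilon$ contains all the steps just counted, because $\epsilon\mu^0\le1/4$.

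(ii) Start at $(1,\hat x,\hat y)$ with tolerance $1/4$. By Lemma 5.1(i), $x_1$ must leave $I$ before the algorithm stops. We follow the run until it does so.

During this time $|v_i|\ge8$ for all $i$. By (5), a predictor step increases every $r_i$ by between one quarter and one half of the decrease in $\mu$. At the first Newton step we therefore have

$$\alpha\mu/2<\|r\|\le\sqrt3\,(1-\mu)/2 .$$

Since $\mu\ge3/16$, this gives $1-\mu\ge\alpha/10$ and $r\ge(\alpha/40)e$. By Lemma 5.1(ii), this step and all later Newton steps starting in $I$ have $|s|\ge cL^2$.

A descent step stays in $\mathcal N(\rho)$, so the bounds on $x_1$ give $\theta|s|\le2L$. In particular $\theta\le1/2$, and Proposition 3.2(ii) shows that $r\ge0$ is preserved. Using $E\ge0$, we get

$$\|r\|^2\ge\|(1-\theta)r+E\|^2\ge(1-2\theta)\|r\|^2+r_3E_3 .$$

Thus $r_3E_3\le\theta/2$. On the other hand, $\delta_3,\delta_3^+\le12$, so (9) and (15) give $E_3\ge c\theta^2s^2/L^2$. As long as $r_3\ge\alpha/80$, it follows that $\theta s^2\le CL^2$, and hence

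$$\theta\le C/L^2,\qquad \theta|s|\le C. \tag{16}$$

We have $r_3^+\ge(1-\theta)r_3$, and $(1-C/L^2)^L\ge1/2$ for large $L$. By induction, $r_3\ge\alpha/80$ and (16) hold for the first $L$ Newton steps, or until $x_1$ leaves $I$ if that happens sooner. Leaving $I$ from $\hat x_1=L-1/2$ therefore takes at least $cL$ steps.

Multiplying $q$ and all iterates by $4\epsilon$ and using (12) completes the proof. ∎

Before rescaling, the problem and starting point in (ii) are rational, of encoding length $O(\log L)$, and $\mu$ only has to fall from 1 to below $1/4$. Hence no descent rule gives a number of steps polynomial in $n$, the input length and $\log(\mu^0/\epsilon)$.

## 6 The complexity for a fixed problem

We now fix the LCP and the starting point, and run the algorithm with the explicit rule and no stopping test. Constants may depend on all these data. By Theorem 4.3 every corrector is finite, so $\mu\to0$. By Proposition 3.1 the iterates are bounded. All statements below concern iterates, including the intermediate ones in Step 3, with $\mu$ sufficiently small.

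We use three known facts.

- The set $S$ is a polyhedron, and $(M+M^T)x$ is constant on it [4, Theorem 3.1.7].
- If $y=Mx+q$ and $\|\min\{x,y\}\|$ is small enough, then $\operatorname{dist}(z,S)\le C\|\min\{x,y\}\|$ [13, 12].
- The distance from a point to a nonempty polyhedron is at most a constant times the violation of its defining constraints [7].

By the second fact and Proposition 3.1(i), the solution $\bar z$ nearest to an iterate $z$ satisfies

$$\|z-\bar z\|=O(\mu). \tag{17}$$

For a Newton step, define $\Lambda\ge0$ by $\mu^2\Lambda^2:=\mu^2\|t\|^2+\Delta x^T\Delta y$.

**Lemma 6.1** *We have*

$$|w^T\Delta u|\le C\mu^2(1+\Lambda),\qquad h^T\Delta u\le C\mu-\mu\Lambda^2 .$$

*Moreover, the sum of $\theta\mu(1+\Lambda^2)$ over all Newton steps is finite.*

*Proof:* Using (7), we compute $y^T\Delta x+x^T\Delta y$ in two ways:

$$r^T\delta-w^T\Delta u=r^T\bar u+\sum_i(\bar y_ix_i'-\bar x_iy_i')t_i+(x-\bar x)^T(M+M^T)\Delta x .$$

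By (17), $r^T(\delta-\bar u)=O(\mu^2)$. If $\bar y_i>0$, then $\bar x_i=0$, so $x_i'=O(\mu)$ and $\bar y_ix_i'=(y_i'+O(\mu))x_i'=O(\mu^2)$. Likewise $\bar x_iy_i'=O(\mu^2)$. By the Cauchy-Schwarz inequality for $M+M^T$, the last term is at most $C\mu(\Delta x^T\Delta y)^{1/2}\le C\mu^2\Lambda$ in absolute value. This proves the first bound.

Since $\mu h/2=w-r$, (8) now gives

$$\tfrac12\mu h^T\Delta u\le C\mu^2(1+\Lambda)-\mu^2\Lambda^2,$$

which implies the second bound. Multiply the second bound by $\theta$ and sum. The last claim follows because $h^Tu$ is bounded, predictor steps do not change it, and $\sum\theta\mu<\infty$ by Lemma 4.2. ∎

The next lemma says that, because of the shift $h$, the correctors contract errors faster than $\mu$ decreases. Put $\tau:=\rho/(1+\rho)<1/2$ and $\nu:=1/(2\tau)>1$.

**Lemma 6.2** *Let $q\ne0$ and $0<\sigma<\nu$. Suppose that a real quantity $Z$ attached to the iterates satisfies*

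$$Z^+\le(1-\theta/2)Z+C\theta\mu^\sigma\ \text{ at Newton steps},\qquad Z^+\le Z+C\mu^\sigma\ \text{ at predictor steps}.$$

*Then $Z\le C'\mu^\sigma$ for some constant $C'$.*

*Proof:* Since $q\ne0$, the norm $\|z\|$ is bounded away from zero, and hence so is $\|\delta\|_1$. By (4) and Proposition 3.1, $H:=-x^Ty$ satisfies $c\mu\le H\le C\mu$. Predictor steps do not change $H$.

The inequality $r_i\le\rho\mu h_i/2$ is equivalent to $r_i\le\tau w_i$. Hence $r^T\delta\le\tau H+C\mu^2$. At a Newton step, Lemma 6.1 gives

$$H^+=H-\theta(r^T\delta-w^T\Delta u)-\theta^2\Delta x^T\Delta y\ \ge\ (1-\tau\theta)\big(1-C\theta\mu(1+\Lambda^2)\big)H .$$

The terms $C\theta\mu(1+\Lambda^2)$ sum to at most $1/2$ over the sufficiently late steps. Consequently, the Newton steps between two late iterates with parameters $\mu'\ge\mu$ satisfy $\prod(1-\tau\theta)\le C\mu/\mu'$. Bernoulli's inequality gives $1-\theta/2\le(1-\tau\theta)^\nu$, so

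$$\prod(1-\theta/2)\le C(\mu/\mu')^\nu .$$

By Lemma 4.2, the step sizes within one iteration have a bounded sum. The additive terms arising in iteration $j$ thus total $O((\mu^j)^\sigma)$. Unrolling the recursion from a fixed late iterate yields

$$Z\le C\mu^\nu+C\sum_{j:\,\mu^j\ge\mu}(\mu^j)^\sigma(\mu/\mu^j)^\nu\le C'\mu^\sigma .\qquad∎$$

Let $S_h$ be the polytope of solutions that minimize $h^Tu$ over $S$. Fix $z^*$ in its relative interior, and put $B:=\{i:u_i^*>0\}$. Every point of $S_h$ vanishes in the components in which $z^*$ vanishes. The *analytic center* of $S_h$ is the unique maximizer of $\sum_{i\in B}\log u_i$ over $S_h$.

**Lemma 6.3** *Let $q\ne0$. Then $\operatorname{dist}(z,S_h)=O(\mu)$. Moreover, $x_i'\ge c$ if $x_i^*>0$, and $y_i'\ge c$ if $y_i^*>0$.*

*Proof:* Put $A:=(x^*)^Ty'+(y^*)^Tx'\ge0$, $F:=h^T(u-u^*)$ and $W:=\Psi+r^Tu^*$. Expanding gives

$$W=A+\tfrac12\mu F+(x-x^*)^TM(x-x^*)+\tfrac14\mu^2\|h\|^2=A+\tfrac12\mu F+O(\mu^2). \tag{18}$$

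In the last step we used (17) and $(M+M^T)(\bar x-x^*)=0$. Also $F\ge-C\mu$ by (17), so $A\le W+C\mu^2$.

At a Newton step, (9) and $\theta\|t\|^2\le1/4$ give

$$E_i\le\frac{\theta\mu^2}{2\delta_i}\le\frac\theta2\min\{x_i',y_i'\}.$$

Thus $E^Tu^*\le\theta A/2$. By Lemma 4.1,

$$W^+\le(1-\theta)W+\theta n\mu^2+E^Tu^*\le(1-\theta/2)W+C\theta\mu^2. \tag{19}$$

A predictor step decreases $x'$ and $y'$ and leaves $F$ unchanged. By (18) and $F\ge-C\mu$, it satisfies $W^+\le W+C\mu^2$. Lemma 6.2 with $1<\sigma<\min\{\nu,2\}$ now gives $A=o(\mu)$.

If $x_i^*>0$, it follows that $y_i'=o(\mu)$, and so $v_i>0$. For fixed $v_i>0$, the ratio $y_i'/\mu=2\mu/(\delta_i+v_i)$ is increasing in $\mu$. The symmetric statement holds if $y_i^*>0$. Hence late predictor steps do not increase $A/\mu$.

By (18) and (19), Lemma 6.2 therefore applies to $Z=W/\mu$ with $\sigma=1$. We obtain $W\le C\mu^2$, so $A=O(\mu^2)$ and $F=O(\mu)$. The bound on $A$ and $x_i'y_i'=\mu^2$ give the lower bounds on $x_i'$ and $y_i'$. The bound on $F$, together with (17) and [7], gives the distance estimate. ∎

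**Theorem 6.4** *Fix an LCP satisfying Assumption 1.1 and an admissible starting point, and use the explicit rule. Then the number of Newton steps per iteration is bounded, so the total number is $O(\log(1/\epsilon))$ as $\epsilon\to0$. Without the stopping test, the iterates converge to the analytic center of $S_h$.*

*Proof:* For the first assertion it suffices to prove $\|\Delta z\|=O(\mu)$. Indeed, (6) then bounds $\theta$ away from zero, while the step sizes in one iteration have a bounded sum.

If $q=0$, then $R=0$ and $S_h=\{0\}$, and Proposition 3.1 gives $\delta,z=O(\mu)$. By (7) and (8), $\mu^2\|t\|^2\le C\mu^2(1+\|t\|)$. Hence $t=O(1)$ and $\Delta z=O(\mu)$, and both assertions follow. Suppose from now on that $q\ne0$.

Let $D$ be the space of vectors $d=(d_x,d_y)$ that satisfy $d_y=Md_x$ and vanish wherever $z^*$ does. Write $d_u:=d_x+d_y$ and $d_v:=d_x-d_y$. For $d\in D$ and small $\eta>0$, both points $z^*\pm\eta d$ are solutions, so $h^Td_u=0$. Also $d_x^Td_y=0$, so $(M+M^T)d_x=0$. It follows that

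$$d_y^T\Delta x+d_x^T\Delta y=0,\qquad d_y^Tx+d_x^Ty=d_y^Tx^*+d_x^Ty^*=0. \tag{20}$$

For $i\in B$, put $b_i:=\max\{x_i',y_i'\}$. By Lemma 6.3 and boundedness of the iterates, $b_i$ and $\delta_i$ lie in $[c,C]$. We have $d_u^Tr=d_u^Tw$. The second identity in (20), and the first combined with (7), give two expressions for this number:

$$\frac{d_u^Tr}{\mu^2}=\sum_{i\in B}\frac{(d_u)_i}{b_i}=\sum_{i\in B}\frac{(d_v)_i\,\Delta v_i}{b_i\delta_i}. \tag{21}$$

Let $g\ge0$ be the maximum of (21) over $d\in D$ with $\|d\|\le1$. A predictor step changes $b_i=(\delta_i+|v_i|)/2$ by $O(\mu^2)$ for $i\in B$, so $g^+\le g+C\mu^2$. At a Newton step, (9) and $\theta\|\Delta z\|^2\le\mu^2$ give $E_i\le C\theta\mu^4$ for $i\in B$, so $g^+\le(1-\theta)g+C\theta\mu^2$. Lemma 6.2 with $\sigma=1$ yields $g=O(\mu)$.

By Lemma 6.3 and (7), the components of $\Delta z$ in which $z^*$ vanishes are $O(\mu(1+\Lambda))$. Since also $\Delta y=M\Delta x$, there is $d\in D$ with

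$$\Delta z=d+O(\mu(1+\Lambda)).$$

Then $h^T\Delta u=O(\mu(1+\Lambda))$, and Lemma 6.1 gives $\Lambda^2\le C(1+\Lambda)$. Thus $\Lambda=O(1)$ and $\Delta z=d+O(\mu)$. Substituting this $d$ into (21) and using $\|d_v\|=\|d\|$, we find

$$c\|d\|^2-C\mu\|d\|\le g\|d\|\le C\mu\|d\| .$$

Therefore $d=O(\mu)$ and $\Delta z=O(\mu)$.

Finally, let $\tilde z$ be an accumulation point of the iterates. By Lemma 6.3, $\tilde z\in S_h$ and $\tilde u_i>0$ for $i\in B$. Since $g\to0$, (21) gives $\sum_{i\in B}(d_u)_i/\tilde u_i=0$ for every $d\in D$. As $S_h-\tilde z\subset D$, the point $\tilde z$ is the analytic center. ∎

## 7 Concluding remarks

The worst-case exponent of $1/\epsilon$ for the method of [10] is 3. The best exponent available to a descent rule is 1, and the Armijo rule attains it. The upper bounds need no feasible interior point, because the shift $h\ge e$ already keeps the iterates bounded. With the explicit rule, no single problem and starting point can exhibit the cubic growth as $\epsilon\to0$.

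Three questions remain open. We have not shown that the factor $\sqrt n$ in Theorem 4.3 is necessary. For exact line search we have proved only the lower bound, since that rule need not satisfy (3). Lastly, Theorem 5.2(ii) starts at $\mu^0=4\epsilon$, and we do not know the best exponent for descent rules when $\mu^0$ is required to be comparable to $R$.
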